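# Lower Bounds for Approximate Planning in Continuous Space Markovian Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markovian Decision Problems (MDPs) on $[0,1]^d$ with $A$ actions, effective horizon $H$, bounded rewards, and a transition density that is bounded by $K$ and $L$-Lipschitz in the current state. Szepesvári analysed two random-grid planners for such problems: one keeps its grid, and the other redraws it at every step. For small $\varepsilon$, $K\ge16$ and $L$ large enough, we determine the cost of both up to logarithmic factors.

A fixed grid of $\tilde O(KH^2(H+d\log L)/\varepsilon^2)$ points yields a uniformly $\varepsilon$-optimal policy. The resulting number of density evaluations per decision is optimal among all planners that produce deterministic policies and spend at most $\lfloor L/(8dK)\rfloor^{d/2}$ evaluations on preprocessing and on each decision. For randomized policies the term $d\log L$ disappears and the other term remains.

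Redrawing the grid requires $\tilde\Theta(KH^5/\varepsilon^2)$ points. This lower bound holds for every planner that, at each step, rebuilds a normalized quadrature model without looking at the rewards and acts optimally in it.

**Keywords:** Markovian Decision Problems, planning, random grids, lower bounds, replanning

## 1. Introduction

A deterministic algorithm for a continuous MDP needs, in the worst case, a number of model evaluations that is exponential in the dimension [8]. Rust [14] showed that this can be avoided, when the transition density is bounded and Lipschitz, by solving the problem on a random grid. Bray [6] discusses how restrictive these assumptions are.

Szepesvári [16] turned Rust's method into two planners and removed the smoothness assumption on the rewards. The first planner draws one grid and keeps it. With high probability, it yields a deterministic policy that is $\varepsilon$-optimal at every state. The second is an on-line planner in the sense of Kearns et al. [11], and draws a new grid for each decision. The two bounds on the grid size have the orders
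$$K^2H^8\,d\log L/\varepsilon^2\qquad\text{and}\qquad K^2H^{10}\,d\log L/\varepsilon^2 .$$

Two features of these bounds call for an explanation. The factor $d\log L$ comes from a covering argument, and one may ask whether a different algorithm could avoid it. The additional factor $H^2$ in the second bound looks like an artifact, since independent errors might be expected to average out.

We show that both features are real, each in just one of the two settings. The following table gives the orders up to logarithmic factors.

| Setting | Cost per decision | Implied by [16] | Upper and lower bound here |
|---|---|---|---|
| Cache, deterministic policy | evaluations | $AK^2H^8d\log L/\varepsilon^2$ | $AKH^2(H+d\log L)/\varepsilon^2$ |
| Cache, randomized policy | evaluations | as above | $AKH^3/\varepsilon^2$ |
| Model rebuilt at each step | grid points | $K^2H^{10}d\log L/\varepsilon^2$ | $KH^5/\varepsilon^2$ |

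The bounds match for small $\varepsilon$, $K\ge16$ and $L$ large enough. The first two lower bounds apply to arbitrary planners whose budgets stay below $\lfloor L/(8dK)\rfloor^{d/2}$. The third applies to the *reward-blind replanners* of Definition 2.5. These include the importance-sampling and quasi-random versions of the on-line planner proposed in [16], provided the points are chosen without reference to the rewards.

For finite MDPs with a simulator, the rate $H^3/\varepsilon^2$ is due to Azar et al. [2], whose total variance argument we use. Agarwal et al. [1] proved that the optimal policy of a single empirical model attains it. Acting greedily on inexact values can lose a further factor $H$ [15], which is the usual source of $H^5$ in upper bounds. For replicable policies, for example, Karbasi et al. [10] have $H^5$ in the upper bound and $H^3$ in the lower bound.

In continuous spaces, Belomestny et al. [4] bound the error of a weighted mesh at one state by a multiple of $H^2/\sqrt N$, for a finite horizon and densities bounded above and below. Belomestny [3] studies the simulator cost of the value at one state. We know of no earlier lower bound that shows the need for $d\log L$, or that separates the two planners of [16].

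Section 2 fixes the setting and Section 3 describes the algorithms. The results are stated in Section 4 and proved in Section 5. Section 6 discusses their limits.

## 2. Preliminaries

### 2.1. Notation

The letter $C$ denotes absolute constants, and $f\lesssim g$ means $f\le Cg$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the logarithms of $A$, $K$, $H$, $d$, $1/\varepsilon$ and $\log L$. They do not hide $\log L$ itself. For a random variable $Y$, we write $\|Y\|_j=(\mathbb E|Y|^j)^{1/j}$. All functions and algorithms are taken to be measurable.

### 2.2. The Model

The state space is $\mathcal X=[0,1]^d$. The discount factor satisfies $1/2\le\gamma<1$, and $H=1/(1-\gamma)$. We use the assumptions of [16], writing $K,L$ for its $K_p,L_p$ and scaling the rewards.

**Assumption 2.1.** There are $A\ge2$ actions, with $A$ finite.

**Assumption 2.2.** The transition density satisfies $p(y|x,a)\le K$ and $|p(y|x,a)-p(y|x',a)|\le L\|x-x'\|_1$.

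**Assumption 2.3.** The rewards satisfy $|r(x,a)|\le1$.

For $z=(x,a)$, put $Pf(z)=\int p(y|z)f(y)\,dy$. Let $V^*$ be the optimal value function, let $Q^*=r+\gamma PV^*$, and let $\Delta(x,a)=V^*(x)-Q^*(x,a)\ge0$ be the *gap* of an action. If $z_0,z_1,\dots$ is the trajectory of a policy $\pi$ started at $x$, then
$$V^*(x)-V^\pi(x)=\mathbb E\sum_{\tau\ge0}\gamma^\tau\Delta(z_\tau).\tag{1}$$
The policy is *$\varepsilon$-optimal* if this loss is at most $\varepsilon$ for every $x$.

### 2.3. Planners

An *evaluation* returns one number $p(y|x,a)$. An *inspection* of a point $y$ returns the whole function $p(y|\cdot,\cdot)$. Rewards and computation are free in our lower bounds.

**Definition 2.4.** A *two-phase planner* first makes evaluations, adaptively and at random, and stores a cache of any size. In a *call*, it receives the cache and a state, makes further evaluations and returns an action. Calls do not alter the cache, so each cache defines a stationary policy. The planner has *deterministic policies* if the calls use no randomness beyond the cache.

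**Definition 2.5.** A *reward-blind replanner* with budget $n$ and accuracy $\varepsilon$ keeps nothing between calls. Called at $x$, it inspects at most $n$ points, adaptively and with fresh randomness, without access to $r$. It then builds a kernel $\tilde P$ with two properties:

1. Each $\tilde P(\cdot|z)$ is either zero or a probability measure carried by $\{y:p(y|z)>0\}$.
2. Pairs $z$ with the same density $p(\cdot|z)$ receive the same measure.

Finally it is shown $r$, and returns an action whose gap at $x$ in the MDP $(\tilde P,r,\gamma)$ is at most $\varepsilon/H^2$. Its policy $\pi(a|x)$ is the probability of returning $a$ at $x$.

Both the inspected points and $\tilde P$ may depend on $x$.

## 3. The Algorithms

Table 1 lists three planners. The fixed-grid and fresh-grid planners are those of [16], and the subsampling planner is a randomized variant of the first. Throughout, the number $t$ of iterations satisfies
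$$\gamma^t\le\varepsilon/(16H^3),\tag{2}$$
as it does in Theorem 4.2 of [16].

**Table 1.** The planners.

| Procedure | Description |
|---|---|
| Build | Draw $X_1,\dots,X_N$ independently and uniformly. Let $w_i(z)=p(X_i\vert z)/\sum_lp(X_l\vert z)$, with $0/0=0$. Starting from $v=0$, apply $t$ times the update $v_i\leftarrow\max_a\{r(X_i,a)+\gamma\sum_lw_l(X_i,a)v_l\}$. |
| Fixed grid | Build once. At $x$, return an action maximizing $r(x,a)+\gamma\sum_iw_i(x,a)v_i$. |
| Fresh grid | Use the same rule, but Build again in every call. |
| Subsampling | Build once. At $x$, for each $a$, propose $\lceil4Kn_1\rceil$ independent uniform indices $i$ and accept each with probability $p(X_i\vert x,a)/K$. Let $m_a,s_a^2$ be the sample mean and variance of $v_i$ over the first $n_1$ accepted indices. Maximize $r(x,a)+\gamma(m_a+b_a)$, where $b_a=s_a\sqrt{2\kappa/n_1}+10H\kappa/n_1$. If too few indices are accepted, return any action. |

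A call of the fixed-grid planner makes $AN$ evaluations. The fresh-grid planner inspects $N$ points, and its action has gap at most $2\gamma^tH\le\varepsilon/H^2$ in its model. It is therefore a reward-blind replanner.

## 4. Results

The first theorem limits what preprocessing can achieve.

**Theorem 4.1.** *Let $K\ge16$, $0<\varepsilon\le10^{-5}H$ and $\Lambda=\lfloor L/(8dK)\rfloor^d\ge10^{16}$. Consider a two-phase planner that makes at most $\sqrt\Lambda$ evaluations to build its cache and at most $n\le\sqrt\Lambda$ evaluations per call. Suppose that, for every MDP satisfying Assumptions 2.1–2.3, its policy is $\varepsilon$-optimal with probability at least $3/4$. Then*
$$n\gtrsim AKH^3/\varepsilon^2 .$$
*If the planner has deterministic policies, then*
$$n\gtrsim AKH^2(H+\log\Lambda)/\varepsilon^2 .$$

Both bounds are attained up to logarithmic factors, with $AN^2$ evaluations of preprocessing.

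**Theorem 4.2.** *Let $\varepsilon,\delta\in(0,1]$, $k=\log(8NKA/\delta)$ and $D=d\log(2+dLN)$. Suppose that*
$$N\ge CKH^2(H+D)k^2/\varepsilon^2,$$
*and put $\kappa=\log(48AH^2/\varepsilon)$ and $n_1=\lceil CH^3\kappa/\varepsilon^2\rceil$, with $C$ large enough. With probability at least $1-\delta$ over the grid, the policies of the fixed-grid and subsampling planners are both $\varepsilon$-optimal. A call of the latter makes $O(AKH^3\kappa/\varepsilon^2)$ evaluations.*

The next two theorems settle the cost of rebuilding the model.

**Theorem 4.3.** *Let $K\ge16$, $L\ge2K$, $d\ge1$ and $0<\varepsilon\le10^{-5}H$. If the policy of a reward-blind replanner with budget $n$ and accuracy $\varepsilon$ is $\varepsilon$-optimal for every MDP satisfying Assumptions 2.1–2.3, then*
$$n\gtrsim KH^5/\varepsilon^2 .$$

**Theorem 4.4.** *Let $0<\varepsilon\le H$. If $N\ge CKH^5\log^2(8NKA)/\varepsilon^2$ with $C$ large enough, then the policy of the fresh-grid planner is $\varepsilon$-optimal. The Lipschitz condition is not needed.*

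The ideas behind the proofs are as follows. For Theorem 4.1, we place $\Lambda$ independent bandit problems in the state space, too many for the cache to cover. The first bound arises because a trajectory meets about $H$ of them. The second arises because a deterministic policy must solve all of them.

For Theorem 4.3, we use two machines and a cost of order $\varepsilon/H$ for switching between them. Committing to a slightly worse machine is cheap. A replanner, however, pays each time it changes its mind, so its estimates must agree from call to call within order $\varepsilon/H$. Rounding the estimates cannot secure this agreement, because the rewards can put the decision threshold at a rounding boundary.

The upper bounds rest on the observation that one grid point has little influence on the solution of the grid problem. This controls the dependence between the solution and the grid.

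## 5. Proofs

### 5.1. Hidden Spikes

Both lower bounds hide a transition probability in the support of a density. Chen and Wang [7] hide successor states in a similar way in finite MDPs.

Fix disjoint slabs $U^+,U^-\subset\mathcal X$ of volume $1/8$ and a number $q\in(0,1]$. Put
$$\nu=\lfloor K/(16q)\rfloor\ge K/(32q),$$
and cut each slab into $\nu M$ cells of equal volume.

For rational $\lambda\in[1/4,3/4]$, a *$\lambda$-marking* selects $\lambda M$ cells of $U^+$ and $(1-\lambda)M$ cells of $U^-$. Its *spike* is the function equal to $8\nu q\le K/2$ on the marked cells and to zero elsewhere. The spike has mass $q$, of which $\lambda q$ lies in $U^+$. In an *ideal $\lambda$-marking*, cells are marked independently, with probability $\lambda/\nu$ in $U^+$ and $(1-\lambda)/\nu$ in $U^-$.

The integer $M$ is always chosen last. It tends to infinity along values that make $\lambda M$ an integer for the finitely many $\lambda$ in use.

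**Lemma 5.1.** *(a) Fix $b$, and require some set of at most $b$ cells to be unmarked. On any $b$ other cells, a uniformly random $\lambda$-marking and an ideal one have total variation distance $o(1)$ as $M\to\infty$, uniformly in the choice of cells.*

*(b) The Kullback–Leibler divergence between the marks of one cell under ideal $\lambda$- and $\lambda'$-markings is at most $16(\lambda-\lambda')^2/\nu$.*

*Proof.* Part (a) is the convergence of sampling without replacement to sampling with replacement. For (b), the divergence between Bernoulli laws with means $\alpha,\alpha'$ is at most $(\alpha-\alpha')^2/(\alpha'(1-\alpha'))$, and here $1/(4\nu)\le\alpha'\le3/4$. ∎

Once its random seed is fixed, a procedure that reads at most $n$ marks is a binary decision tree that mentions fewer than $2^n$ cells. Thus (a) also applies to adaptive procedures. For large $M$, every answer sequence arising from an ideal marking also arises from a genuine one, so the procedure is well defined on ideal markings.

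### 5.2. The Lower Bound for Two-Phase Planners

Choose a rational $\zeta\in[720\varepsilon/H,\,1440\varepsilon/H]$, so that $\zeta\le1/8$. An *instance* consists of a $\lambda_a$-marking for each action $a$. Its *best action* is the one with the largest $\lambda_a$.

We draw instances as in the bandit lower bound of Mannor and Tsitsiklis [12]. Start with $\lambda_1=1/2+\zeta$ and $\lambda_a=1/2$ for $a\ge2$. With probability $1/2$, raise $\lambda_a$ to $1/2+2\zeta$ for one uniformly chosen $a\ge2$. Then draw the markings independently and uniformly.

**Lemma 5.2.** *For large $M$, every procedure that reads at most $n$ marks of a random instance misses its best action with probability at least*
$$\delta_0=\tfrac1{10}\exp\bigl(-256\,n\zeta^2/(A\nu)\bigr).$$

*Proof.* First use ideal markings. Let $\mathbb P_0$ be the law of the run when no parameter is raised, and $\mathbb P_a$ its law when $\lambda_a$ is raised.

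For at least half of the actions $a\ge2$, the $\mathbb P_0$-expected number of marks read from marking $a$ is at most $2n/(A-1)\le4n/A$. For these actions, Lemma 5.1(b) and the chain rule give $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le256n\zeta^2/(A\nu)$. By the Bretagnolle–Huber inequality [17], the output $\hat a$ satisfies
$$\mathbb P_0(\hat a\ne1)+\mathbb P_a(\hat a=1)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}.$$
The error probability is at least half the average of the left side over $a\ge2$. This gives the claim with $1/8$ in place of $1/10$. Lemma 5.1(a) transfers it to genuine markings. ∎

We now construct the MDP. Let
$$U^+=\{x_1\le1/8\},\qquad U^-=\{1/4\le x_1\le3/8\},\qquad B=\{x_1\ge1/2\}.$$
The reward is $\pm1$ on $U^\pm$ and zero elsewhere. From $U^\pm$, every action leads uniformly back to $U^\pm$, so $V^*=\pm H$ there.

Divide $B$ into $\Lambda=m^d$ congruent boxes, with $m=\lfloor L/(8dK)\rfloor$ along each axis, and give each box an independent random instance. Inside a box, put
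$$\psi(x)=\min\{1,\ 8md\cdot\operatorname{dist}(x,\text{boundary of the box})\}.$$
The *core* of the box is the set where $\psi=1$. It occupies a fraction at least $(1-1/(2d))^d\ge1/2$ of the box. For $x$ in a box whose spikes are $f_1,\dots,f_A$, define
$$p(\cdot|x,a)=2(1-q)\mathbf 1_B+\psi(x)f_a+(1-\psi(x))\,8q\,\mathbf 1_{U^-}.$$
In the two remaining slabs, interpolate linearly in $x_1$. The density is at most $K$, and its Lipschitz constant is at most $\max\{64,8mdK\}\le L$. An evaluation reveals at most one mark of one instance.

At a core state, $Q^*(x,a)$ equals $\gamma qH(2\lambda_a-1)$ plus a term independent of $a$. Hence every action other than the best one has gap
$$\Delta(x,a)\ge qH\zeta.\tag{3}$$

**Lemma 5.3.** *Draw the MDP, build the cache, and make $R$ calls at independent uniform points of the union of the cores. Under the budgets of Theorem 4.1, all calls return best actions with probability at most*
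$$e^{-R\delta_0}+2R^2/\sqrt\Lambda .$$

*Proof.* Call a box *touched* if it contains the state of an earlier call or the current-state argument of an earlier evaluation. Before each call, reveal the instances of all touched boxes. Given the history, the other instances are still independent and have their original law.

At most $2R\sqrt\Lambda$ boxes are ever touched. So the probability that some call starts in a touched box is at most $2R^2/\sqrt\Lambda$.

A call that starts in an untouched box errs with conditional probability at least $\delta_0$. This follows from Lemma 5.2, with the other boxes treated as part of the random seed. Multiplying over the calls proves the claim. ∎

*Proof of Theorem 4.1.* First take $q=1/H$. Let $\varphi$ be the probability that a given policy misses the best action at a uniform core point. From any state of $B$, the next state is uniform on $B$ with probability $1-q$. By (1) and (3), the average loss over $B$ is at least
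$$\frac{\varphi\zeta/2}{1-\gamma(1-q)}\ge\frac{\varphi\zeta H}4 .$$
An $\varepsilon$-optimal policy therefore has $\varphi\le1/180$. It follows that $R=60$ calls are all correct with probability at least $\frac34\cdot\frac23=\frac12$.

If $256n\zeta^2\le A\nu$, then $\delta_0\ge1/30$, and Lemma 5.3 bounds the same probability by $e^{-2}+7200/\sqrt\Lambda<1/2$. Hence
$$n>\frac{A\nu}{256\zeta^2}\gtrsim \frac{AKH^3}{\varepsilon^2}.$$

Now suppose that the policies are deterministic, and take $q=1$ and $R=\lceil\Lambda^{1/8}\rceil$. The gaps in (3) exceed $\varepsilon$, so an $\varepsilon$-optimal policy is correct at every core point. Lemma 5.3 gives $3/4\le e^{-R\delta_0}+1/4$, whence $\delta_0\le1/R$. Thus
$$256\,n\zeta^2/(A\nu)\ge\log(R/10)\ge\tfrac1{16}\log\Lambda,$$
that is, $n\gtrsim AKH^2\log\Lambda/\varepsilon^2$. Averaging the two bounds completes the proof. ∎

### 5.3. The Lower Bound for Replanning

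We use two actions. Further actions can be added as copies of the second. Put
$$q=1/H,\qquad c=20\varepsilon/H,\qquad w=2c/H,$$
so that $w\le c\le2\cdot10^{-4}$. Let
$$B_1=U^+=\{x_1\le1/8\},\qquad B_2=\{1/8<x_1\le1/4\},\qquad U^-=\{x_1\ge7/8\}.$$
Given a $\lambda$-marking with spike $f$, define for $x\in B_1\cup B_2$
$$p(\cdot|x,1)=8(1-q)\mathbf 1_{B_1}+f,\qquad p(\cdot|x,2)=8\cdot\mathbf 1_{B_2}.$$
From $U^-$, both actions lead uniformly back to $U^-$. In between, interpolate linearly in $x_1$. The density is at most $K$ and is $2K$-Lipschitz.

Action $a$ runs machine $a$, and the block $B_i$ records that machine $i$ was run last. Machine 1 sends the process to $U^-$ with probability $(1-\lambda)/H$.

The rewards depend on a sign $\chi\in\{\pm1\}$ and a number $u\in[0.3+w,\,0.45-w]$. With $g_1=1/2$ and $g_2=u$, let
$$r(x,a)=\chi g_a-c\,\mathbf 1\{a\ne i\}\qquad(x\in B_i),$$
and let $r=0$ outside $B_1\cup B_2$.

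Let $\tilde P$ have the two properties in Definition 2.5, as the true kernel does. The mass $s_a=\tilde P(B_a|x,a)$ is the same for all $x\in B_1\cup B_2$. Any remaining mass lies in $U^-$, where the model's values are zero. Put
$$h_a=\frac1{1-\gamma s_a},\qquad v_a=\chi g_ah_a.$$
Thus $v_a$ is the model's value of staying with machine $a$, and $h_2\in\{1,H\}$. Let $\hat\theta$ be the ratio $h_1/(2h_2)$, clipped to $[0.3,0.45]$. It does not depend on $\chi$ or $u$.

**Lemma 5.4.** *(a) If $v_j-v_i\ge2c$, then in both blocks action $i$ has gap at least $(v_j-v_i-c)/H$ in the model.*

*(b) Let $\chi=1$. In either block, the replanner returns action 1 if $\hat\theta\ge u+w$, and action 2 if $\hat\theta\le u-w$. For $\chi=-1$, the two actions are exchanged.*

*Proof.* (a) Assign the value $v_j$ to $B_j$ and $v_j-c$ to $B_i$. Action $j$ attains these values. In $B_i$, action $i$ yields
$$\chi g_i+\gamma s_i(v_j-c)=v_j-c-(1-\gamma s_i)(v_j-v_i-c),$$
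and in $B_j$ it yields $c$ less. So the assignment solves the Bellman equation. Since $1-\gamma s_i\ge1/H$, the claim follows.

(b) We have $\chi(v_1-v_2)=h_1/2-uh_2$. If $\hat\theta\ge u+w$, this quantity is at least $Hw=2c$ when $h_2=H$, and at least $0.05\ge2c$ when $h_2=1$. If $\hat\theta\le u-w$, then necessarily $h_2=H$, and the quantity is at most $-2c$. By (a), the worse action has gap at least $c/H>\varepsilon/H^2$, so it cannot be returned. ∎

**Lemma 5.5.** *A stationary policy is not $\varepsilon$-optimal in either of the following cases, where probabilities are averaged uniformly over a block.*

*(a) In each block, it switches machines with probability at least $1/5$.*

*(b) We have $\chi=1$, and either $(\lambda,u,a)=(1/4,\,0.37,\,1)$ or $(\lambda,u,a)=(3/4,\,0.39,\,2)$. In each block, the policy plays $a$ with probability at least $0.45$.*

*Proof.* Let $\ell_i$ be the average loss over $B_i$, and put $\gamma'=\gamma(1-q)$. Then $1-\gamma'\le2/H$.

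(a) Let $\alpha_i$ be the switching probability in $B_i$, and $\Delta_i$ the true gap of switching there. For $j\ne i$ we have $\Delta_i\ge V^*|_{B_i}-V^*|_{B_j}+c$, so $\Delta_1+\Delta_2\ge2c$. Since losses are nonnegative,
$$\ell_i\ge\alpha_i\Delta_i+\gamma'\bigl((1-\alpha_i)\ell_i+\alpha_i\ell_j\bigr).$$
Multiply by $\alpha_j$ and add the two inequalities. This gives
$$(1-\gamma')(\alpha_2\ell_1+\alpha_1\ell_2)\ge2c\,\alpha_1\alpha_2 .$$
Hence $\max_i\ell_i\ge cH\alpha_1\alpha_2/(\alpha_1+\alpha_2)\ge cH/10=2\varepsilon$.

(b) For the true kernel, $h_2=H$ and $h_1/(2h_2)=1/(2+2\gamma(1-\lambda))$. This ratio is at most $4/11$ when $\lambda=1/4$, and at least $2/5$ when $\lambda=3/4$. In both cases $a$ is the worse machine and $|v_1-v_2|\ge0.006H$. By Lemma 5.4(a), its gap is at least $0.005$ in both blocks. Therefore
$$\min_i\ell_i\ge\frac{0.45\cdot0.005}{1-\gamma'}>\frac H{1000}>\varepsilon.\qquad∎$$

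To apply Lemma 5.5, we need $\hat\theta$ to fluctuate between calls on one fixed MDP. Information bounds control only its law under a random marking. The next lemma connects the two.

For $i=1,2$, call the replanner at a uniform point of $B_i$. An inspection reveals at most one mark. So, once the point and the seed are fixed, $\hat\theta$ is computed by a decision tree of depth at most $n$.

Put $\eta=10^{-4}2^{-n}$. Call a cell *heavy* if, for $i=1$ or $i=2$, the random tree mentions it with probability at least $\eta$. There are at most $2^{n+1}/\eta$ heavy cells, whatever $M$ is. Let $F_i^\lambda$ be the law of $\hat\theta$ when the heavy cells are unmarked and the others carry an ideal $\lambda$-marking.

**Lemma 5.6.** *If $M$ is large enough, then for all intervals $I_1,I_2$ there is a single $\lambda$-marking such that, for calls at a uniform point of $B_i$,*
$$|\mathbb P(\hat\theta\in I_i)-F_i^\lambda(I_i)|\le1/20\qquad(i=1,2).$$

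*Proof.* Draw a uniform $\lambda$-marking that avoids the heavy cells. Let $G_i$ be the conditional probability of $\{\hat\theta\in I_i\}$ given this marking, and write $F=F_i^\lambda(I_i)$. Lemma 5.1(a) gives $\mathbb EG_i=F+o(1)$.

The moment $\mathbb EG_i^2$ is the probability that two independent trees, run on the same marking, both output a value in $I_i$. The two trees mention a common non-heavy cell with probability at most $2^n\eta=10^{-4}$. When they do not, their outputs under the ideal marking are independent. Applying Lemma 5.1(a) again gives $\mathbb EG_i^2\le F^2+10^{-4}+o(1)$.

Thus $\mathbb E(G_i-F)^2\le2\cdot10^{-4}$ for large $M$, uniformly in the intervals. By Markov's inequality, each of the two required bounds fails with probability at most $0.08$. Some marking therefore satisfies both. ∎

We finish by following a median of $\hat\theta$ as $\lambda$ varies. A similar interpolation appears in the lower bound for replicable estimation of a coin's bias [9].

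*Proof of Theorem 4.3.* Let $J=\lfloor6\sqrt{n/\nu}\rfloor+1$, and let $\lambda$ run from $1/4$ to $3/4$ in $J$ equal steps. Choose $M$ so that Lemma 5.6 holds for all these values. Let $a_i\le m_i\le b_i$ be the quantiles of $F_i^\lambda$ of orders $1/4$, $1/2$ and $3/4$.

*Step 1: the quantiles are close together.* Suppose that $b_j-a_i\ge2w$ with $i\ne j$. Set $u=(a_i+b_j)/2$, and take $\chi=1$ if $i=1$ and $\chi=-1$ if $i=2$. Lemma 5.6 supplies a marking for which $\hat\theta\le u-w$ has probability at least $1/5$ in $B_i$, and $\hat\theta\ge u+w$ has probability at least $1/5$ in $B_j$. By Lemma 5.4(b), both events force a switch. This contradicts Lemma 5.5(a).

Hence $b_2-a_1<2w$ and $b_1-a_2<2w$. Adding these gives $(b_1-a_1)+(b_2-a_2)<4w$. For each $\lambda$, all six quantiles therefore lie in an interval of length $4w$.

*Step 2: the median moves slowly.* For consecutive values $\lambda,\lambda'$, Lemma 5.1(b), the chain rule and Pinsker's inequality give
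$$\mathrm{TV}(F_1^\lambda,F_1^{\lambda'})\le3|\lambda-\lambda'|\sqrt{n/\nu}<1/4 .$$
So $m_1(\lambda')\in[a_1(\lambda),b_1(\lambda)]$, and $m_1$ changes by at most $4w$ in each step.

*Step 3: the median moves far.* Suppose that $m_1(1/4)\ge0.37+5w$. By Step 1, both medians are then at least $0.37+w$. Take $\chi=1$ and $u=0.37$. By Lemmas 5.6 and 5.4(b), there is a marking for which action 1 is played with probability at least $0.45$ in each block. This contradicts Lemma 5.5(b).

Hence $m_1(1/4)<0.37+5w$. In the same way, $m_1(3/4)>0.39-5w$.

Steps 2 and 3 give $4wJ\ge0.02-10w\ge0.018$. In particular $J\ge2$, so $6\sqrt{n/\nu}\ge J/2\gtrsim1/w$. Since $\nu\ge KH/32$ and $w=40\varepsilon/H^2$, we conclude that
$$n\gtrsim\nu/w^2\gtrsim KH^5/\varepsilon^2.\qquad∎$$

### 5.4. Moment Inequalities for Random Bellman Operators

Define
$$P_Nf(z)=\frac1N\sum_ip(X_i|z)f(X_i),\qquad S=P_N1,\qquad\hat Pf=\frac{P_Nf}{\max\{S,1/2\}}.$$
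The kernel $\hat P$ is substochastic, and it agrees with the weights of Table 1 wherever $S\ge1/2$.

Let $\hat Q=r+\gamma\hat P\hat V$ and $\hat V=\max_a\hat Q$ be its optimal values, so that $|\hat V|\le H$. Put
$$\hat\Delta=\hat V-\hat Q,\qquad \xi=\gamma(\hat P-P)\hat V .$$
Then $\hat V$ is the optimal value function of the *true* kernel with rewards $r+\xi$.

Consequently, suppose that a number $R$ bounds $\mathbb E\sum_\tau\gamma^\tau|\xi(z_\tau)|$ for all policies started at $x$, with the grid held fixed. Then, for every $a$ and $\pi$,
$$|\hat Q(x,a)-Q^*(x,a)|\le R,\qquad V^*(x)-V^\pi(x)\le\mathbb E\sum_\tau\gamma^\tau\hat\Delta(z_\tau)+2R.\tag{4}$$
The second inequality follows from (1) applied to the rewards $r+\xi$.

**Lemma 5.7.** *Replacing one grid point changes $\hat V$ by at most $\beta=6KH^2/N$ in the supremum norm.*

*Proof.* Let $|f|\le H$. The numerator of $\hat Pf$ changes by at most $2KH/N$, and the denominator by at most $K/N$. The denominator is at least $1/2$ and $|\hat Pf|\le H$, so $\hat Pf$ changes by at most $6KH/N$. By contraction, the fixed point moves by at most $H$ times this amount. ∎

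We use the following case of the moment inequality of Bousquet, Klochkov and Zhivotovskiy.

**Theorem 5.8** ([5]). *Let $Z_1,\dots,Z_n$ be independent, and let $g_1,\dots,g_n$ be functions of them. Suppose that $\mathbb E[g_i|Z_i]=0$ and $\mathbb E[g_i|(Z_l)_{l\ne i}]=0$, and that changing any one $Z_l$ with $l\ne i$ changes $g_i$ by at most $\beta'$. Then, for $j\ge2$,*
$$\Bigl\|\sum_ig_i\Bigr\|_j\le12\sqrt2\,jn\beta'\lceil\log_2n\rceil .$$

Let $\sigma^2(z)$ be the variance of $V^*$ under $p(\cdot|z)$, and put $E_j=\sup_x\|\hat V(x)-V^*(x)\|_j\le2H$.

**Lemma 5.9.** *Let $j\ge2$, $N\ge3$ and $N\ge8Kj\log N$. For each fixed $z$,*
$$\|\xi(z)\|_j\le C\Bigl(\sqrt{\frac{Kj}N}\,(\sigma(z)+E_j)+\frac{KH^2j\log N}N\Bigr).\tag{5}$$

*Proof.* Put $f=\hat V-P\hat V(z)$. Then
$$|\xi(z)|\le2|P_Nf(z)|+2H\,\mathbf 1\{S(z)<1/2\}.$$
Form a set $I$ by including each index $i$ independently with probability $p(X_i|z)/K$. By Jensen's inequality,
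$$\|P_Nf(z)\|_j\le\frac KN\Bigl\|\sum_{i\in I}f(X_i)\Bigr\|_j .$$
By Chernoff's bound, each of the events $\{S(z)<1/2\}$ and $\{|I|>2N/K\}$ has probability at most $e^{-N/(8K)}\le N^{-j}$. Together they contribute $O(KH/N)$ to $\|\xi(z)\|_j$.

Now condition on $I$, with $|I|\le2N/K$, and on the grid points whose indices lie outside $I$. The remaining points are independent with density $p(\cdot|z)$. Let $\bar V$ be the pointwise conditional mean of $\hat V$, and put $W=\hat V-\bar V$. We treat the contributions of $\bar V$ and $W$ separately.

Put $T=\bigl(P(\bar V-V^*)^2(z)\bigr)^{1/2}$. Bernstein's inequality bounds the conditional $j$-norm of $\sum_{i\in I}(\bar V(X_i)-P\bar V(z))$ by
$$C\bigl(\sqrt{jN/K}\,(\sigma(z)+T)+jH\bigr).$$
By the inequalities of Minkowski and Jensen, the unconditional norm of $T$ satisfies $\|T\|_j\le E_j$.

For $i\in I$, let $W_i$ be the function obtained by averaging $W$ over the $i$th grid point, and put $g_i=W_i(X_i)-PW_i(z)$. The function $W_i$ is independent of $X_i$ and has mean zero at each fixed argument. So both conditional means in Theorem 5.8 vanish.

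By Lemma 5.7, we may take $\beta'=2\beta$, and also $|W-W_i|\le\beta$. Hence $\sum_{i\in I}(W(X_i)-PW(z))$ has conditional $j$-norm $O(j(N/K)\beta\log N)$. Adding the contributions and multiplying by $K/N$ gives (5). ∎

The next lemma is a form of the total variance bound of [2].

**Lemma 5.10.** *For every policy and every initial law, $\mathbb E\sum_\tau\gamma^\tau\sigma^2(z_\tau)\le24H^2$.*

*Proof.* We have $\gamma PV^*(z)=V^*(x)-r(z)-\Delta(z)$, and both $|\gamma PV^*|$ and $|V^*|$ are at most $H$. Therefore
$$\gamma^2\sigma^2(z)\le\gamma P(V^{*2})(z)-V^*(x)^2+2H(1+\Delta(z)).$$
In the expected discounted sum, the first two terms telescope to a nonpositive number. By (1), the last term contributes at most $6H^2$. Finally, $\gamma^2\ge1/4$. ∎

**Lemma 5.11.** *Let $k\ge\log(8NKA)$, and suppose that $\rho=k\sqrt{KH^3/N}$ is below a small absolute constant. For each $x$, there is a function $R(x)$ of the grid with $\|R(x)\|_k\lesssim\rho$ such that, for every grid and every policy,*
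$$\mathbb E\sum_\tau\gamma^\tau|\xi(z_\tau)|\le R(x)$$
*whenever the initial state is $x$ or has a density bounded by $K$.*

*Proof.* Let $h(z)$ be the right side of (5) with $j=k$, and define $Y(x)$ by
$$Y(x)^k=\sum_a|\xi/h|^k(x,a)+K\sum_a\int|\xi/h|^k(y,a)\,dy .$$
Then $\mathbb EY(x)^k\le(K+1)A\le e^k$.

Let $\mu$ be the discounted occupancy measure of the policy, normalized to have mass one. It is dominated by $\delta_x+K\,dy$ times the counting measure on the actions. The Cauchy–Schwarz inequality and Lemma 5.10 give
$$H\int|\xi|\,d\mu\le H\|h\|_{L^2(\mu)}\|\xi/h\|_{L^k(\mu)}\le C\rho(1+E_k)Y(x).$$
Take the last expression as $R(x)$. By (4),
$$E_k\le\sup_x\|R(x)\|_k\lesssim\rho(1+E_k).$$
For small $\rho$, this implies $E_k\le1$, and the lemma follows. ∎

### 5.5. Near-Optimality of the Three Planners

*Proof of Theorem 4.4.* Take $k=\log(8NKA)$ and fix $x$. By Chernoff's bound, outside an event of probability $(N+1)Ae^{-N/(32K)}$, we have $S\ge1/2$ at $x$ and at all grid points, for every action. At the grid point $X_i$, the bound is applied to the other $N-1$ points.

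When these inequalities hold, the returned action $\hat a$ satisfies $\hat\Delta(x,\hat a)\le2\gamma^tH$. By (4) and Lemma 5.11,
$$\mathbb E\Delta(x,\hat a)\le2\gamma^tH+2\,\mathbb ER(x)+2H(N+1)Ae^{-N/(32K)}\le\varepsilon/H,$$
where the last step uses (2) and the assumption on $N$. This holds at every $x$, so (1) completes the proof. ∎

*Proof of Theorem 4.2.* Choose a net of $\mathcal X$ with $\ell^1$-radius $1/(LN)$ and at most $e^D$ points, and put $j=k+D$. At a fixed pair $z$, each of the bounds
$$|\xi(z)|\le\varepsilon/32,\qquad S(z)\ge3/4,\qquad P_N(V^*-PV^*(z))^2(z)\le2\sigma^2(z)+1$$
fails with probability at most $e^{-j}$.

For the first bound, use (5) with $\sigma+E_j\le3H$ and $j\log N\le(1+D)k^2$, followed by Markov's inequality. The other two follow from Bernstein's inequality for nonnegative summands bounded by $K$ and $4KH^2$, respectively.

Fix any state $x^0$. By Lemma 5.11, $R(x^0)\le\varepsilon/16$ except with probability $e^{-k}$. So this bound and all the bounds on the net hold with probability at least $1-4Ae^{-k}\ge1-\delta$. Fix a grid for which they hold.

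Moving a state to the nearest net point changes $p$ and $S$ by at most $1/N$, and $\xi$ by at most $5H/N$. It changes both sides of the third bound by $O(KH^2/N)$. Hence, for every $z$,
$$|\xi(z)|\le\varepsilon/16,\qquad S(z)\ge1/2,\qquad\hat P(V^*-PV^*(z))^2(z)\lesssim\sigma^2(z)+1.\tag{6}$$
After one step, the state has a density bounded by $K$. So (4) holds at every $x$ with $R=\varepsilon/16+R(x^0)\le\varepsilon/8$.

The fixed-grid planner chooses actions with $\hat\Delta\le2\gamma^tH$. By (2) and (4), its loss is at most $\varepsilon/2$.

It remains to treat the subsampling planner. Its accepted indices are independent draws from $\hat P(\cdot|z)$. Each proposal is accepted with probability at least $1/(2K)$, so fewer than $n_1$ are accepted with probability at most $e^{-n_1/4}\le e^{-\kappa}$.

Let $\mu_a$ and $\bar s_a$ be the mean and standard deviation of $v_i$ under $\hat P(\cdot|x,a)$. Since $|v_i-V^*(X_i)|\le1$, the last bound in (6) gives $\bar s_a\lesssim\sigma(x,a)+1$. The empirical Bernstein and sample variance inequalities of Maurer and Pontil [13], scaled to $[-H,H]$, give with probability at least $1-5e^{-\kappa}$
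$$|m_a-\mu_a|\le b_a,\qquad s_a\le\bar s_a+4H\sqrt{\kappa/n_1}.$$
Outside an event of probability $6Ae^{-\kappa}$, the chosen action therefore satisfies
$$\hat\Delta(x,\hat a)\le2\gamma^tH+2b_{\hat a}\le2\gamma^tH+C(\sigma(x,\hat a)+1)\sqrt{\kappa/n_1}+CH\kappa/n_1 .$$

Only the variance of the chosen action appears here, so Lemma 5.10 applies along the trajectory. Together with (4) and the Cauchy–Schwarz inequality, it bounds the loss by
$$\frac\varepsilon2+C\Bigl(H^{3/2}\sqrt{\kappa/n_1}+H^2\kappa/n_1\Bigr)+12AH^2e^{-\kappa}.$$
By the choice of $\kappa$ and $n_1$, this is at most $\varepsilon$. ∎

## 6. Conclusions and Further Work

In the stated ranges of the parameters, we have determined up to logarithmic factors how far the two sample bounds of [16] can be improved. The dependence on the density bound is linear. The term $d\log L$ is the price of a deterministic policy that is good at every state, and it is added to the horizon rather than multiplied by it. Rebuilding the model removes this term but raises $H^3$ to $H^5$. A fresh grid thus needs fewer points than a fixed one only when $d\log L$ exceeds roughly $H^3$.

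The results also bear on the choice, raised in [16], between reusing samples and drawing new ones. The subsampling planner keeps its value estimates and randomizes only the last lookahead. In this way it avoids both costs in its calls.

The restrictions in the lower bounds matter. Some limit on preprocessing is necessary in Theorem 4.1, since continuation values are Lipschitz and can be tabulated at exponential cost. Theorem 4.3 does not cover every memoryless planner. In particular, it says nothing about planners that adapt their model to the rewards, or that accept model gaps of order $\varepsilon/H$ in order to avoid switching.

We have not optimized the cost of building the cache or the logarithmic factors. It would also be useful to know the cost of a decision when $L$ is much smaller than $dK$, where the boxes of Section 5.2 no longer fit.
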